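# A new gap inequality and the convergence rate of the Frank–Wolfe method for non-strictly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent methods for non-strictly monotone variational inequalities commonly regularize their subproblems by a strictly convex function, which the user must choose. If this function is removed and the step lengths are $1/(t+1)$, what remains is the Frank–Wolfe method, which includes Brown's fictitious play. The method is known to converge. To our knowledge, however, no rate is available on general convex sets, and the known iteration bounds for matrix games are exponential in the number of strategies.

This paper bounds the gap of the last iterate by a discrete Hilbert transform, for any monotone and Lipschitz continuous mapping on a compact convex set, and for any tie-breaking. On a polytope with $\nu$ vertices, the gap after $t$ iterations is at most $\Gamma(\ln\nu+4)/\ln t$, where the problem constant $\Gamma$ is at most 2 for zero-sum games with payoffs in $[-1,1]$. In such games, simultaneous fictitious play therefore reaches any fixed accuracy in polynomially many rounds. On a general set, in any dimension, the gap is at most $(\pi/2+o(1))C/\ln t$, where $C$ is the Lipschitz constant times the squared radius of the set in the most favourable Euclidean norm. The same leading term is obtained, without a penalty function, when smooth convex constraints with a Slater point are linearized. Finally, no deterministic algorithm that uses only values of the mapping, and is not told the norm, has a better dimension-free guarantee. Even the constant $\pi/2$ is optimal.

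**Keywords:** Variational inequalities, gap function, Frank–Wolfe method, fictitious play, sequential linear programming, Hilbert transform.

## 1 Introduction

We study the problem of finding $x^*\in X\cap G$ such that

$$F(x^*)^{\mathrm T}(y-x^*)\ge 0,\qquad \forall y\in X\cap G. \tag{1}$$

Here $X\subset\Re^n$ is nonempty, compact and convex, and $F:X\mapsto\Re^n$ is monotone and Lipschitz continuous. The set $G:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$ is given by differentiable convex functions whose gradients are Lipschitz continuous on $X$, and some $\bar x\in X$ satisfies $g_i(\bar x)<0$ for all $i$. These assumptions hold throughout. The case $m=0$, where $G=\Re^n$, is included.

Linearizing the constraints at $x\in X$ gives the polyhedron

$$T(x):=\{\,y\mid g_i(x)+\nabla g_i(x)^{\mathrm T}(y-x)\le0,\ i=1,\dots,m\,\}$$

and the gap function

$$\psi(x):=\max_{y\in X\cap T(x)}F(x)^{\mathrm T}(x-y). \tag{2}$$

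Patriksson [Pat00], building on [MaZ95, TaF96], subtracts a strictly convex term with weight $1/\alpha$ from the objective in (2). His algorithm searches along the resulting direction and increases $\alpha$ when descent fails. Its purpose is to handle non-strictly monotone mappings with neither a penalty threshold nor estimates of problem constants. Recent methods with related aims come with complexity bounds [ZHM24, ShK26, WLO26]. All of these methods still receive a norm or a proximal term from the user, as do the prox-method [Nem04] and the linear minimization methods of [JuN16].

We ask what happens when this last input is removed. We take $\alpha=\infty$ and move towards a solution of (2) with the step length $1/(t+1)$. The result is a sequential linear programming (SLP) method with no parameters. For $m=0$ it is the Frank–Wolfe method [FrW56], in the form that Hammond [Ham84] called generalized fictitious play. For zero-sum games it is the fictitious play of Brown [Bro51].

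For $n_1\times n_2$ games, Robinson [Rob51] proved convergence, and Shapiro [Sha58] derived the rate $O(t^{-1/(n_1+n_2-2)})$. Daskalakis and Pan [DaP14] showed that, under adversarial tie-breaking, the exponent must deteriorate with the size of the game. Shapiro's estimate requires exponentially many rounds in $n_1+n_2$, even for a fixed accuracy.

For variational inequalities, Hough [Hou26] recently proved Hammond's conjecture on convergence, and obtained rates on strongly convex sets. Other known rates also rely on additional structure, such as strong monotonicity or strong convexity of the set [GJL17, Har26, HDG26]. We know of no earlier rate for a merely monotone mapping on a general compact convex set.

We prove three results, with constants $\Gamma$ and $C$ defined in Section 2.

1. If $m=0$ and $X$ is a polytope with $\nu$ vertices, then $\psi(x^t)\le\Gamma(\ln\nu+4)/\ln t$ (Theorem 4.3). In a zero-sum game with payoffs in $[-1,1]$, simultaneous fictitious play thus has duality gap at most $\varepsilon$ from round $(55n_1n_2)^{2/\varepsilon}$ onwards (Corollary 5.1).
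2. In general, $\psi(x^t)\le(\pi/2+o(1))C/\ln t$, and the constraint violation is $O(\ln t/t)$ (Theorem 4.4 and Proposition 3.2). The Slater point enters only the lower order term. For $m=0$, the $o(1)$ depends on $t$ alone.
3. The guarantee $(\pi/2+o(1))C/\ln t$ is the best dimension-free one for deterministic algorithms that make $t$ evaluations of $F$ and are not told the norm. This holds even if they know $X$ completely (Theorem 5.2 and Corollary 5.3).

The analysis uses no descent property. Instead, it shows that a large gap forces a fixed amount of rotation between the iterates and their images under $F$ on each of about $\ln t$ time scales. Inequalities for the Hilbert transform limit the total amount.

Some ingredients come from elsewhere. The scaling in (5) is the homogenization of a monotone mapping used in [AnY99]. The curvature constants of the constraints are those of [Jag13], and the first estimate of Proposition 3.2 is of a standard type (cf. [DoN22]). The lower bound combines a resisting oracle [NeY83], the nearly orthogonal vectors of [DeV07], and the logarithmic growth of the factorization norm of triangular matrices [KwP70]. Triangular payoff patterns also govern the best-response algorithms of [AAD23], which differ from fictitious play.

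Section 2 defines the problem constants. Section 3 states the algorithm and proves the gap inequality, from which Section 4 derives the rates. Section 5 treats matrix games and the lower bound, and Section 6 records the limits of the results.

## 2 The merit function and the problem constants

By convexity, $G\subseteq T(x)$. The maximum in (2) is therefore attained, and

$$F(x)^{\mathrm T}(x-y)\le\psi(x),\qquad x\in X,\quad y\in X\cap G. \tag{3}$$

Hence a point of $X\cap G$ with $\psi(x)\le0$ solves (1). If $m=0$, then $\psi\ge0$ is the usual primal gap function. If $m>0$, then $\psi$ may be negative outside $G$, so feasibility must be estimated separately.

For a symmetric and positive definite matrix $Q$, let $\|x\|_Q:=(x^{\mathrm T}Qx)^{1/2}$, and write $\|x\|$ when $Q=I$. Let $R_Q$ be the radius of the smallest $\|\cdot\|_Q$-ball containing $X$. Let $L_Q$ be the least constant such that $\|F(x)-F(y)\|_{Q^{-1}}\le L_Q\|x-y\|_Q$ on $X$.

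**Definition 2.1** (Problem constants). *Write $x_\tau:=x+\tau(y-x)$, and take all suprema over $x,y,z\in X$ and $\tau\in(0,1]$. We define*

$$C:=\inf_Q L_QR_Q^2,\qquad V:=\sup F(x)^{\mathrm T}(y-z),$$

$$\Gamma:=\sup\ \tau^{-1}\bigl|F(x_\tau)^{\mathrm T}(x_\tau-z)-(1-\tau)F(x)^{\mathrm T}(x-z)\bigr|,$$

$$C_i:=\sup\ 2\tau^{-2}\bigl[g_i(x_\tau)-g_i(x)-\tau\nabla g_i(x)^{\mathrm T}(y-x)\bigr].$$

*Further, $\kappa:=\max_i C_i/|g_i(\bar x)|$, with $\kappa:=0$ if $m=0$, and $\rho:=\kappa V/2$.*

These constants are unchanged by an invertible linear change of variables $x\mapsto Bx$, under which $F$ is multiplied by $B^{-\mathrm T}$. The algorithm uses none of them.

**Proposition 2.2** (A bound on $\Gamma$). *It holds that $\Gamma\le V+4C$.*

**Proof.** The quantity in the definition of $\Gamma$ is the absolute value of

$$F(x_\tau)^{\mathrm T}(y-z)+\frac{1-\tau}{\tau}\,[F(x_\tau)-F(x)]^{\mathrm T}(x-z).$$

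The two terms are bounded in absolute value by $V$ and by $4L_QR_Q^2$, respectively, for every $Q$. □

## 3 An SLP algorithm and an inequality for its gaps

The algorithm is given in Table 1.

**Table 1: A parameter-free SLP algorithm**

---

0. (*Initialization*): Choose $x^0\in X$, and set $t:=0$.
1. (*Linear subproblem*): Let $y^t$ be any minimizer of $F(x^t)^{\mathrm T}y$ over $X\cap T(x^t)$.
2. (*Update*): Let $x^{t+1}:=x^t+(y^t-x^t)/(t+1)$. Set $t:=t+1$, and go to Step 1.

---

The iterates are the running means of the subproblem solutions:

$$t\,x^t=y^0+\dots+y^{t-1}. \tag{4}$$

**Remark 3.1** (The first step). If $m=0$, then the optimality of $y^0$ is used only in Theorem 4.4(b). Elsewhere, $y^0$ may be any point of $X$. □

**Proposition 3.2** (Feasibility). *For each $i$ and $t\ge1$,*

$$g_i(x^t)\le \frac{C_i(1+\ln t)}{2t}.$$

*Further, if $1\le s<t$ and $\bar y$ is the mean of $y^s,\dots,y^{t-1}$, then*

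$$g_i(x^s)+\nabla g_i(x^s)^{\mathrm T}(\bar y-x^s)\le \frac{C_i}{2s}.$$

**Proof.** Since $y^j\in T(x^j)$, the definition of $C_i$ gives

$$(j+1)g_i(x^{j+1})\le j\,g_i(x^j)+\frac{C_i}{2(j+1)},\qquad j\ge0.$$

Summation from $j=0$ proves the first claim. Summation from $j=s$ gives

$$t\,g_i(x^t)\le s\,g_i(x^s)+(t-s)C_i/(2s).$$

By (4), $t(x^t-x^s)=(t-s)(\bar y-x^s)$. Convexity therefore gives

$$t\,g_i(x^t)\ge t\,g_i(x^s)+(t-s)\nabla g_i(x^s)^{\mathrm T}(\bar y-x^s).$$

These two inequalities imply the second claim. □

For $t\ge0$, we introduce the affine functions

$$\phi_t(y):=t\,F(x^t)^{\mathrm T}(x^t-y),\qquad \Delta_t:=\phi_{t+1}-\phi_t, \tag{5}$$

and the scaled gaps $\Psi_t:=\phi_t(y^t)=t\,\psi(x^t)$. In particular, $\phi_0\equiv0$ and $\Psi_0=0$.

**Proposition 3.3** (Estimates on a block of iterations). *Let $0\le s<t$ and $I:=\{s,\dots,t-1\}$.*

(a) $\displaystyle\sum_{j\in I}(\Psi_j-\Psi_s)\le\sum_{i,j\in I,\ i<j}\Delta_i(y^j)+\rho|I|$.

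(b) $\displaystyle\sum_{i,j\in I}\Delta_i(y^j)=-st\,[F(x^t)-F(x^s)]^{\mathrm T}(x^t-x^s)\le0$.

(c) $|\Delta_s|\le\Gamma$ *on $X$, and* $\Psi_{s+1}-\Psi_s\le\Gamma+2\rho$.

**Proof.** (a) Let $\bar y$ be the mean of $y^j$, $j\in I$. We claim that $\phi_s(\bar y)\le\Psi_s+\rho$, which is trivial for $s=0$.

For $s\ge1$, let $\lambda:=\kappa/(2s)$ and $y':=(\bar y+\lambda\bar x)/(1+\lambda)$. The linearization of $g_i$ at $x^s$ is at most $C_i/(2s)$ at $\bar y$, by Proposition 3.2, and at most $g_i(\bar x)$ at $\bar x$. Hence $y'\in X\cap T(x^s)$. (If $m=0$, then $y'=\bar y$.) It follows that

$$\phi_s(\bar y)=\phi_s(y')+sF(x^s)^{\mathrm T}(y'-\bar y)\le\Psi_s+s\lambda V=\Psi_s+\rho .$$

Thus $\sum_{j\in I}\phi_s(y^j)\le|I|(\Psi_s+\rho)$. Since $\Psi_j-\phi_s(y^j)=\sum_{i=s}^{j-1}\Delta_i(y^j)$, (a) follows.

(b) The left-hand side equals $\sum_{j\in I}[\phi_t(y^j)-\phi_s(y^j)]$. By (4), $\sum_{j\in I}y^j=tx^t-sx^s$, so

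$$\sum_{j\in I}\phi_t(y^j)=st\,F(x^t)^{\mathrm T}(x^s-x^t),\qquad \sum_{j\in I}\phi_s(y^j)=st\,F(x^s)^{\mathrm T}(x^s-x^t).$$

Subtraction gives the identity, and monotonicity gives the sign.

(c) Take $x=x^s$, $y=y^s$ and $\tau=1/(s+1)$ in the definition of $\Gamma$. Then apply (a) to $I=\{s,s+1\}$. □

The next inequality is the basis of both rates. It involves no norm.

**Theorem 3.4** (The gap inequality). *Let $c_0,c_1,\dots$ be a convex sequence tending to zero, and let $K_{ij}:=\operatorname{sign}(j-i)\,c_{|j-i|}$. Then, for every $N\ge1$,*

$$\sum_{k=1}^{N}c_k\Psi_{N-k}\le\frac12\sum_{i,j=0}^{N-1}K_{ij}\Delta_i(y^j)+c_0\Bigl[\rho N-\frac12\sum_{i=0}^{N-1}\Delta_i(y^i)\Bigr]. \tag{6}$$

**Proof.** Subtract half of the non-positive sum in Proposition 3.3(b) from the right-hand side of Proposition 3.3(a). For every block $I$, we obtain

$$\sum_{j\in I}(\Psi_j-\Psi_{\min I})\le\frac12\sum_{i,j\in I}\operatorname{sign}(j-i)\Delta_i(y^j)-\frac12\sum_{i\in I}\Delta_i(y^i)+\rho|I|. \tag{7}$$

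Fix an integer $h\ge1$, and sum (7) over all integers $r$ for which

$$I=\{r,\dots,r+h-1\}\cap\{0,\dots,N-1\}$$

is nonempty. A pair $i,j\in\{0,\dots,N-1\}$ lies in $(h-|j-i|)_+$ of these blocks. Each $s\in\{1,\dots,N-1\}$ is the least element of exactly one block, which has $\min\{h,N-s\}$ elements. Since $\Psi_0=0$, the left-hand sides add up to

$$\sum_{s=1}^{N-1}\bigl[h-\min\{h,N-s\}\bigr]\Psi_s=\sum_{k=1}^{N}(h-k)_+\Psi_{N-k}.$$

This proves (6) for the sequence $c_k=(h-k)_+$.

A convex sequence tending to zero satisfies $c_k=\sum_{h\ge1}\mu_h(h-k)_+$, where $\mu_h:=c_{h-1}-2c_h+c_{h+1}\ge0$. Since (6) is linear in the sequence, the result follows. □

## 4 Convergence analysis

We apply (6) with weights close to $1/k$. Its left-hand side is then about $\Psi_N\ln N$, and $K$ is a discrete Hilbert transform. We need one estimate of $K$ in $\ell_1$ and one in $\ell_2$. In both lemmas, $K$ has the indices $0,\dots,N-1$.

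**Lemma 4.1** (An estimate in $\ell_1$). *Let $c_0:=5/2$ and $c_k:=\int_0^1\!\int_0^1(k+\eta-\xi)^{-1}\,d\xi\,d\eta$ for $k\ge1$. This sequence is convex, tends to zero, and satisfies $c_k\ge1/k$ for $k\ge1$. For every nonempty $J\subseteq\{0,\dots,N-1\}$,*

$$\sum_{i=0}^{N-1}\Bigl|\sum_{j\in J}K_{ij}\Bigr|\le2|J|\bigl[1+\ln(1+N/|J|)\bigr].$$

**Proof.** The integral is convex in $k\ge1$ and tends to zero. Jensen's inequality gives $c_k\ge1/k$. Also, $2c_1-c_2\le4\ln2-1/2<c_0$.

Let $E:=\bigcup_{j\in J}[j,j+1)$ and $u(\xi):=\mathrm{p.v.}\int_E(\eta-\xi)^{-1}d\eta$. Then $\sum_{j\in J}K_{ij}=\int_i^{i+1}u$. A theorem of Stein and Weiss [StW59] states that, for any set $E\subset\Re$ of finite measure and any $\lambda>0$, the set $\{\xi\mid|u(\xi)|>\lambda\}$ has measure $2|E|/\sinh\lambda$. The decreasing rearrangement of $|u|$ is therefore $s\mapsto\operatorname{arsinh}(2|J|/s)$, and

$$\int_0^N|u|\le\int_0^N\operatorname{arsinh}\frac{2|J|}{s}\,ds=N\operatorname{arsinh}\frac{2|J|}{N}+2|J|\operatorname{arsinh}\frac{N}{2|J|}.$$

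Use $\operatorname{arsinh}z\le z$ in the first term and $\operatorname{arsinh}z\le\ln(1+2z)$ in the second. □

**Lemma 4.2** (An estimate in $\ell_2$). *Let $0<a<b\le1$ and $c_k:=\int_a^be^{-sk}\,ds$. This sequence is convex, tends to zero, and satisfies*

$$c_0\le b,\qquad \sum_{k\ge1}c_k\ge\ln\frac{b}{2a},\qquad\sum_{k\ge1}kc_k\le\frac1a .$$

*The spectral norm of $K$ is at most $\pi$, and $\sum_i|\sum_jK_{ij}|=\sum_j|\sum_iK_{ij}|\le2/a$.*

**Proof.** Convexity, the limit and the bound on $c_0$ are immediate. Summing under the integral gives

$$\sum_{k\ge1}c_k=\ln\frac{1-e^{-b}}{1-e^{-a}}\ge\ln\frac b{2a},\qquad\sum_{k\ge1}kc_k=\int_a^b\frac{ds}{4\sinh^2(s/2)}\le\frac1a.$$

For $0<\omega<\pi$, the substitution $r=e^{-s}$ gives

$$0\le\sum_{k\ge1}c_k\sin k\omega=\int_{e^{-b}}^{e^{-a}}\frac{\sin\omega\,dr}{1-2r\cos\omega+r^2}\le\int_0^1\frac{\sin\omega\,dr}{1-2r\cos\omega+r^2}=\frac{\pi-\omega}2 .$$

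Thus $K$ is a finite section of a convolution whose symbol has modulus at most $\pi$. Finally, $K$ is skew-symmetric, and

$$\Bigl|\sum_jK_{ij}\Bigr|\le\sum_{k>i}c_k+\sum_{k>N-1-i}c_k.$$

The sum of these bounds over $i$ is at most $2\sum_k kc_k$. □

**Theorem 4.3** (Rate on a polytope). *Let $m=0$, and let $X$ be a polytope with $\nu$ vertices. Then every sequence generated by the algorithm of Table 1 satisfies*

$$\psi(x^t)\le\frac{\Gamma(\ln\nu+4)}{\ln t},\qquad t\ge2.$$

**Proof.** We use (6) with $N:=t$, $\rho=0$ and the weights of Lemma 4.1. All $\Psi_j$ are non-negative, so Proposition 3.3(c) yields

$$\sum_{k=1}^Nc_k\Psi_{N-k}\ge\sum_{k=1}^N\frac{\Psi_N-k\Gamma}{k}\ge\Psi_N\ln N-\Gamma N .$$

For each $j$, the affine function $\sum_iK_{ij}\Delta_i$ attains its maximum over $X$ at some vertex $v_j$. Let $J_v:=\{j\mid v_j=v\}$. Summing over the vertices $v$ with $J_v\ne\emptyset$, we obtain

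$$\sum_{i,j}K_{ij}\Delta_i(y^j)\le\sum_v\sum_i\Delta_i(v)\sum_{j\in J_v}K_{ij}\le2\Gamma\sum_v|J_v|\Bigl[1+\ln\Bigl(1+\frac N{|J_v|}\Bigr)\Bigr].$$

Since $\sum_v|J_v|=N$, the concavity of the logarithm bounds the last expression by $2\Gamma N[1+\ln(1+\nu)]$. The remaining term in (6) is at most $5\Gamma N/4$. Hence

$$\psi(x^N)\ln N\le\Gamma\bigl[\ln(1+\nu)+13/4\bigr]\le\Gamma(\ln\nu+4). \qquad\square$$

**Theorem 4.4** (Dimension-free rate). *Let $\{x^t\}$ be generated by the algorithm of Table 1, and let $t\ge16$.*

(a) *It holds that*

$$\psi(x^t)\le\frac{1}{\ln\bigl(t/(2\ln^2t)\bigr)}\Bigl[\frac\pi2\,C+\frac{9C+(3+2\kappa)V}{\ln t}\Bigr].$$

(b) *If $m=0$, then*

$$\psi(x^t)\le\frac{C}{\ln\bigl(t/(2\ln^2t)\bigr)}\Bigl[\frac\pi2+\frac{21}{\ln t}\Bigr].$$

**Proof.** (a) Let $N:=t$. We may assume that $\Psi_N>0$. Fix $Q$, and write $L:=L_Q$ and $R:=R_Q$. The algorithm commutes with the change of variables $x\mapsto Q^{1/2}x$, so we may take $Q=I$.

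Define $w^i:=(i+1)F(x^{i+1})-iF(x^i)$. The running means of the vectors $w^i$ are the values $F(x^i)$, just as those of the vectors $y^i$ are the points $x^i$. Adjoining $y^i$ to $y^0,\dots,y^{i-1}$ increases the sum of squared deviations from the mean by $i(i+1)\|x^{i+1}-x^i\|^2$. Therefore,

$$\sum_{i=0}^{N-1}i(i+1)\|x^{i+1}-x^i\|^2=\sum_{j=0}^{N-1}\|y^j-x^N\|^2\le NR^2, \tag{8}$$

where the inequality holds because the mean minimizes the sum of squared distances. The same identity for the vectors $w^i$, together with Lipschitz continuity, gives

$$\sum_{i=0}^{N-1}\|w^i-F(x^N)\|^2=\sum_{i=0}^{N-1}i(i+1)\|F(x^{i+1})-F(x^i)\|^2\le L^2NR^2. \tag{9}$$

The affine function $\Delta_i$ has the gradient $-w^i$, so

$$\Delta_i(y^j)=\Delta_i(x^N)-F(x^N)^{\mathrm T}(y^j-x^N)-[w^i-F(x^N)]^{\mathrm T}(y^j-x^N).$$

The first term depends only on $i$ and has absolute value at most $\Gamma$. The second depends only on $j$ and has absolute value at most $V$.

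Take the weights of Lemma 4.2, with $a:=(\ln N)/N$ and $b:=1/\ln N$. Then $2a<b\le1$, since $N\ge16$. We bound the first two terms through the row and column sums of $K$, and the third through its spectral norm, (8) and (9). This gives

$$\frac12\sum_{i,j}K_{ij}\Delta_i(y^j)\le\frac{\Gamma+V}{a}+\frac\pi2LR^2N .$$

Proposition 3.3(b), applied to $I=\{i\}$, and (8) give $0\le-\sum_i\Delta_i(y^i)\le LR^2N$.

Set $\Psi_j:=0$ for $j<0$. By Proposition 3.3(c), $\Psi_{N-k}\ge\Psi_N-k(\Gamma+2\rho)$ for all $k\ge1$. The left-hand side of (6) is therefore at least

$$\Psi_N\ln\frac b{2a}-\frac{\Gamma+2\rho}{a}.$$

Insert these estimates in (6), divide by $N$, and use $1/(aN)=b=1/\ln N$. We obtain

$$\psi(x^N)\ln\frac{N}{2\ln^2N}\le\frac\pi2LR^2+\frac{2\Gamma+V+3\rho+LR^2/2}{\ln N}.$$

Taking the infimum over $Q$ and applying Proposition 2.2 proves (a).

(b) Replace $X$ by the convex hull of $x^0,y^0,\dots,y^t$ and, in the proof of (a), note that $\Gamma$ and $V$ are applied only with $y$ and $z$ in the hull $Y$ of $y^0,\dots,y^t$, and with $x\in Y$ except in the first step, where $\tau=1$ and $x$ plays no role. We may thus use the constants of the set $Y$. Its constant $C$ is at most that of $X$. For $x\in Y$ and $0\le i,j\le t$, the optimality of $y^i$ gives

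$$F(x)^{\mathrm T}(y^i-y^j)\le[F(x)-F(x^i)]^{\mathrm T}(y^i-y^j)\le4L_QR_Q^2 .$$

Hence $V\le4C$ on $Y$. Since $\kappa=0$, (b) follows from (a). □

**Corollary 4.5** (Global convergence). *The distance from $x^t$ to the solution set of (1) tends to zero.*

**Proof.** The sequence is bounded. Its accumulation points lie in $X\cap G$ by Proposition 3.2, and they solve (1) by (3) and Theorem 4.4. □

**Remark 4.6** (Sharpness on the simplex). Let $X$ be the unit simplex in $\Re^\nu$, $\nu\ge4$, with vertices $e_1,\dots,e_\nu$. Let $F(x)_k:=\sum_l\operatorname{sign}(l-k)x_l$, so that $\Gamma=1$. From $x^0=e_1$, the algorithm may choose $y^t=e_{t+2}$ for $t\le\nu-2$, and then $\psi(x^t)=1$ for all these $t$. At $t=\nu-2$, the bound of Theorem 4.3 is thus attained up to a factor that tends to one as $\nu\to\infty$. □

## 5 Two applications

### 5.1 Fictitious play

Let $A\in\Re^{n_1\times n_2}$, let $X$ be the product of the two unit simplices, and let $m=0$. For $x=(x_1,x_2)$, define $F(x):=(Ax_2,-A^{\mathrm T}x_1)$. Then

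$$\psi(x)=\max_l\,(A^{\mathrm T}x_1)_l-\min_k\,(Ax_2)_k$$

is the duality gap of the game $A$. In Table 1, each player best responds to the opponent's empirical distribution. This is simultaneous fictitious play, and the opening moves may be arbitrary by Remark 3.1.

**Corollary 5.1** (Fictitious play). *Consider simultaneous fictitious play with any tie-breaking.*

(a) *If $|A_{kl}|\le1$ for all $k,l$, then*

$$\psi(x^t)\le\frac{2\ln(n_1n_2)+8}{\ln t},\qquad t\ge2.$$

*In particular, for $\varepsilon\in(0,1]$, we have $\psi(x^t)\le\varepsilon$ for all $t\ge(55\,n_1n_2)^{2/\varepsilon}$.*

(b) *If $A=UW^{\mathrm T}$, where the rows of $U$ and $W$ have Euclidean norm at most one, then $\psi(x^t)\le(\pi+o(1))/\ln t$, uniformly over all such games.*

**Proof.** (a) The mapping $F$ is linear, with $F(x)^{\mathrm T}x=0$. Hence $\Gamma=\sup_{y,z\in X}|F(y)^{\mathrm T}z|\le2$. Apply Theorem 4.3 with $\nu=n_1n_2$, and note that $e^4<55$.

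(b) Let $\|x\|_Q^2:=\|U^{\mathrm T}x_1\|^2+\|W^{\mathrm T}x_2\|^2+\delta\|x\|^2$, with $\delta>0$. Then $L_Q\le1$ and $R_Q^2\le2+2\delta$, so $C\le2$. Also, $V\le4$. Apply Theorem 4.4(a). □

### 5.2 The price of an unknown norm

Let $m=0$. We consider deterministic algorithms that receive $X$, may perform any computation with it, evaluate $F$ at adaptively chosen points, and return a point of $X$. They receive neither $Q$ nor the Jacobian of $F$.

**Theorem 5.2** (A lower bound). *There is an absolute constant $\beta>0$ with the following property. For each $N\ge7$, there is a polytope $X$ in a space of dimension at most $4N^{12}$ such that, for every deterministic algorithm making fewer than $N$ evaluations, there are an affine monotone mapping $F$ and a matrix $Q$ with $L_QR_Q^2\le1$ for which the returned point $x$ satisfies*

$$\psi(x)\ge\frac{\pi/2}{\ln N+\beta}.$$

**Proof.** We construct a model problem in $\Re^N$, and hide it in one of many projections of a fixed polytope.

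(*The model problem*) For $\eta\in\Re^N$, let $(S\eta)_k:=\eta_{k+1}-\eta_{k-1}$, where $\eta_0=\eta_{N+1}=0$. The matrix $S$ is skew-symmetric. Define

$$\Phi(\eta):=S\eta-e_1,\qquad s_j:=e_1+\dots+e_j,\quad 0\le j\le N.$$

The vector $\Phi(s_j)$ has at most two nonzero entries, each equal to $-1$. Since $s_N^{\mathrm T}S\eta=\eta_N-\eta_1$, we also have

$$\Phi(\eta)^{\mathrm T}(\eta-s_N)=1-\eta_N. \tag{10}$$

Let $\hat\eta(\omega):=\sum_k\eta_ke^{\mathrm ik\omega}$, and introduce the Euclidean norm

$$\|\eta\|_*^2:=\frac1{2\pi}\int_{-\pi}^{\pi}4|\sin(\omega/2)|\,|\hat\eta(\omega)|^2\,d\omega\le4\|\eta\|^2 .$$

The symbol of $S$ has modulus $2|\sin\omega|\le4|\sin(\omega/2)|$. Therefore,

$$|\zeta^{\mathrm T}S\eta|\le\|\zeta\|_*\|\eta\|_*. \tag{11}$$

For $h:=|j-i|$, the identity $\sin^2(h\theta)/\sin\theta=\sum_{k=1}^h\sin((2k-1)\theta)$ gives

$$\|s_j-s_i\|_*^2=\frac8\pi\int_0^{\pi/2}\frac{\sin^2(h\theta)}{\sin\theta}\,d\theta=\frac8\pi\sum_{k=1}^h\frac1{2k-1}.$$

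The diameter $D$ of $\{s_0,\dots,s_N\}$ in this norm thus satisfies $D^2=(4/\pi)\ln N+O(1)$.

(*The polytope*) Choose a prime $q\in[N^6,2N^6]$, and index the coordinates of $\Re^{q^2}$ by $\mathbb F_q^2$. To a word $\sigma\in\mathbb F_q^k$, $1\le k\le N$, associate the polynomial $\xi^k+\sigma_1\xi^{k-1}+\dots+\sigma_k$. Let $u_\sigma$ be the indicator vector of its graph, divided by $\sqrt q$.

These are unit vectors. Distinct words give polynomials that agree in at most $N$ points, so the inner product of their vectors lies in $[0,N/q]$. The $q$ words that extend a given (possibly empty) word by one letter have disjoint graphs, so their vectors are orthonormal.

Write $\sigma|k$ for the first $k$ letters of $\sigma$, and define

$$v_\sigma:=\sum_{k=1}^Nu_{\sigma|k},\qquad X:=\operatorname{conv}\{v_\sigma\mid\sigma\in\mathbb F_q^N\}.$$

(*The adversary*) We may assume that the algorithm queries $x^1,\dots,x^{N-1}$ and returns $x^N$. We build a word $\sigma^*$, and the rows $h_k^{\mathrm T}$ of a matrix $H$, one at a time.

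When $x^k$ is presented, let $P_k$ be the orthogonal projector onto the span of $x^1,\dots,x^k$. Its rank is at most $N$. By orthonormality, we can choose the $k$th letter of $\sigma^*$ so that $\|P_ku_{\sigma^*|k}\|^2\le N/q$. Set $h_k:=(I-P_k)u_{\sigma^*|k}$.

The final mapping is $\gamma F$, where

$$F(x):=H^{\mathrm T}\Phi(Hx)$$

and $\gamma>0$ is a number, specified below, that depends only on $N$. The mapping is affine and monotone. Since $h_l^{\mathrm T}x^k=0$ for $l\ge k$, the entries of $\Phi(Hx^k)$ after the $k$th vanish, and $F(x^k)$ depends only on $h_1,\dots,h_k$. Each query can therefore be answered when it is made.

(*The estimates*) Suppose that the longest common prefix of $\sigma\in\mathbb F_q^N$ and $\sigma^*$ has length $j$. Since $\|v_\sigma\|\le N$, each entry of $Hv_\sigma-s_j$ has absolute value at most

$$N^2/q+N\sqrt{N/q}\le2N^{-3/2}.$$

Consequently,

$$\|Hv_\sigma-s_j\|\le2/N. \tag{12}$$

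As $S$ has spectral norm at most 2, it follows that $\|\Phi(Hx)\|\le\sqrt2+4/N\le2$ on $X$. The vector $\eta:=Hx^N$ has $\eta_N=0$. By (10) and (12),

$$F(x^N)^{\mathrm T}(x^N-v_{\sigma^*})=1+\Phi(\eta)^{\mathrm T}(s_N-Hv_{\sigma^*})\ge1-4/N. \tag{13}$$

Let $\|x\|_Q^2:=\|Hx\|_*^2+\|x\|^2/N^2$. By (11), $F$ has Lipschitz constant at most one in this norm. By (12), the squared diameter of $X$ is at most $(D+8/N)^2+4$. Jung's theorem states that a set of diameter $d$ in a Euclidean space lies in a ball of radius $d/\sqrt2$. Hence

$$R_Q^2\le\frac1\gamma:=\frac{(D+8/N)^2+4}2=\frac2\pi\ln N+O(1).$$

The mapping $\gamma F$ therefore satisfies $L_QR_Q^2\le1$. By (13), its gap at $x^N$ is at least $\gamma(1-4/N)$, which proves the result. □

Let $\mathcal E(N)$ be the infimum, over deterministic algorithms making at most $N$ evaluations, of the worst gap at the returned point. The worst case is taken over all dimensions and all problems with $m=0$ and $C\le1$.

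**Corollary 5.3** (The optimal rate). *It holds that*

$$\lim_{N\to\infty}\mathcal E(N)\ln N=\frac\pi2,$$

*and the algorithm of Table 1 attains this limit.*

**Proof.** Computing $x^N$ takes $N$ evaluations. Combine Theorem 4.4(b) with Theorem 5.2, applied to $N+1$. □

## 6 Observations and final remarks

The mappings in Theorem 5.2 have a skew-symmetric linear part, so their primal and dual gap functions coincide. Given $Q$, the prox-method [Nem04] solves them to accuracy $\varepsilon$ with $O(1/\varepsilon)$ evaluations. Without $Q$, the dimension-free complexity is $\exp((\pi/2+o(1))/\varepsilon)$. Rescaling a given proximal term, as in [Pat00], cannot replace the knowledge of a suitable one.

For convex minimization, the Frank–Wolfe method has a rate of order $1/t$ in the best norm without knowing that norm [Jag13]. The exponential loss is therefore caused by the asymmetry of $F$.

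The lower bound also applies to algorithms that commute with linear changes of variables, even when the standard norm is the suitable one. Indeed, the change $x\mapsto Q^{1/2}x/R_Q$ maps the run of Theorem 5.2 to a run on a subset of a unit ball, with a mapping whose Lipschitz constant is at most one. No deterministic choice of step lengths can thus give the Frank–Wolfe method a dimension-free polynomial rate for all monotone problems.

The results have three limits. First, Theorem 5.2 does not cover randomized algorithms, or Newton and SQP methods, which use the Jacobian. Second, Theorem 4.3 is shown to be sharp only for $t$ close to $\nu$; for a fixed game and very large $t$, the bound of [Sha58] is better. Third, the degree $2/\varepsilon$ of the polynomial in Corollary 5.1 grows as the accuracy improves. We do not know the best degree.
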